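\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\icx}{\le_{icx}}

\begin{document}
\title{On the limits of the effect of copula dependence on overlap times in single-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stable first-come-first-served single-server queues in which the pairs formed by a service time and the next interarrival time are i.i.d., with finite mean interarrival time and finite service time variance. Under a Farlie-Gumbel-Morgenstern copula with parameter $\theta$, we prove that the ratio of the steady-state mean maximum overlap time to its value under independence lies between $1$ and $1-\theta$. For the minimum overlap time it lies between $1$ and $(1-\theta)^2$. Examples show that neither range can be narrowed at any load. Both results follow from a quantitative comparison theorem for two arbitrary copulas. For a general copula, a single quadrant constant $\kappa$ places the worst case over the marginals in $[\kappa,\kappa+1]$ for the first ratio, and in $[\kappa^2,\kappa^2+\kappa]$ for the second. No copula can more than double the mean sojourn time.
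\end{abstract}

\noindent\textbf{Keywords}: Queues, overlap times, Farlie-Gumbel-Morgenstern copula, Plackett copula, increasing convex order, sharp bounds

\section{Introduction}
The overlap time of two customers is the time for which both are present in a service system. Palomo and Pender \cite{palomo} found the laws of the maximum overlap time and of the minimum adjacent overlap time in the $M/M/1$ queue, and Boxma and Pender \cite{boxpen} treated general independent input. Dimitriou \cite{dim} then linked each service time to the next interarrival time by a Farlie-Gumbel-Morgenstern (FGM) copula, and computed the transforms of both overlap times for exponential and Erlang arrivals. These transforms involve the roots of an equation that depends on the service law. They do not show how large an effect the FGM model can produce, or how much more another copula could produce. These two questions are our subject.

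The direction of the effect on the waiting time is known. M\"uller \cite{muller} proved that stronger positive dependence reduces it in the increasing convex order. Badila, Boxma and Resing \cite{badila} gave exact transforms for bivariate matrix-exponential input, together with orderings of the same kind. Albrecher and Teugels \cite{albteu} studied tail asymptotics under a general copula in the dual risk model. A separate line of work optimizes the mean waiting time over the marginals, with independence retained; see, e.g., \cite{mad}. We know of no earlier bound on the size of the effect of dependence that is sharp and holds for all marginals and loads.

\subsection{Our contribution}
We call the laws $F_S,F_A$ of the nonnegative service time $S$ and interarrival time $A$ \emph{admissible} if $E(S)<E(A)<\infty$ and $E(S^2)<\infty$. The load is $\rho=E(S)/E(A)$. We always compare queues with the same admissible marginals.
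\begin{itemize}
\item We find the sharp limits of the FGM model. Relative to independence, it multiplies the mean maximum overlap time by a factor between $1$ and $1-\theta$, and the mean minimum overlap time by a factor between $1$ and $(1-\theta)^2$ (Theorems \ref{fgmM} and \ref{thV}). The first bound also holds in the increasing convex order. The constants cannot be improved at any fixed load, nor within the class of queues with Erlang arrivals of \cite{dim}.
\item We give a pointwise condition on two copulas under which their waiting times and maximum overlap times are ordered up to a factor $K$ (Theorem \ref{comp}). The case $K=1$ is M\"uller's ordering. For the Plackett family the condition again gives the best constants.
\item We bound the worst case of every copula from both sides in terms of one constant (Theorem \ref{kappa}). For the waiting time and the minimum overlap time both bounds are attained. For the maximum overlap time our upper bound and our best example leave a small gap. We also prove two sharp bounds that do not depend on the copula (Theorem \ref{univ}).
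\end{itemize}

We next fix the notation. A copula $C$ is the distribution function of a pair $(U_1,U_2)$ of standard uniform variables \cite{nelsen}. We put $S=F_S^{-1}(U_1)$, $A=F_A^{-1}(U_2)$ and $X=S-A$; atoms are allowed. The independence copula is $\Pi(u,v)=uv$, and the FGM copula is
\[
C_\theta(u,v)=uv+\theta uv(1-u)(1-v),\qquad \theta\in[-1,1].
\]
A superscript indicates the copula, and the superscript $\theta$ stands for $C_\theta$. The probability of a long service followed by a short interarrival time is
\[
q_C(u,v)=P(U_1>u,\,U_2\le v)=v-C(u,v).
\]
Since $[X-t]^+=\int_{\mathbb R}1(S>s+t,\,A\le s)\,ds$, we have
\begin{equation}\label{stop}
E[X^C-t]^+=\int_{\mathbb R}q_C\big(F_S(s+t),F_A(s)\big)\,ds .
\end{equation}
Here and below, $E[Y]^+$ means $E(\max(Y,0))$.

The pairs $(S_n,A_n)$ are i.i.d.\ copies of $(S,A)$, and the waiting times satisfy $W_{n+1}=[W_n+X_n]^+$. As in \cite{boxpen,dim}, the maximum and minimum overlap times are
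\[
M_n=\max(W_n,W_{n+1}),\qquad V_n=\min(W_n,W_{n+1}).
\]
Their steady-state versions are $W$, $M$ and $V$.

For integrable variables, $Y\icx Y'$ means that $E[Y-t]^+\le E[Y'-t]^+$ for all real $t$. For nonnegative variables it suffices to check $t\ge0$, and the relation orders all moments of order at least one. It is preserved by positive scaling, mixtures and independent sums \cite[Section 4.A]{shaked}.

Sections \ref{smax} and \ref{smin} treat the maximum and the minimum overlap time. Section \ref{sgen} goes beyond the FGM family, and Section \ref{snum} compares the bounds with the $M/M/1$ queue.

\section{The maximum overlap time}\label{smax}
Write $Z_0=0$, $Z_n=X_1+\dots+X_n$ and $a_n=E[Z_n]^+/n$. We use two classical facts. Kac's identity \cite{kac,spitzer} states that, for any i.i.d.\ integrable steps,
\begin{equation}\label{kac}
E\big(\max_{0\le k\le n}Z_k\big)=a_1+\dots+a_n .
\end{equation}
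If $E(X)<0$, then $W$ has the law of $\sup_{n\ge0}Z_n$. By Spitzer's identity \cite{spitzer}, this law is compound Poisson, with the finite jump measure
\[
\nu(dx)=\sum_{n\ge1}\frac1nP(Z_n\in dx),\qquad x>0 .
\]
Call $X$ an \emph{admissible step} if it is integrable, $E(X)<0$, and $[X]^+$ has a finite second moment. Then $E(W)<\infty$ \cite[Section X.2]{asmussen}. The next lemma collects the consequences that we need. Its first assertion is \cite[Lemma 2.2]{boxpen}.

\begin{lemma}\label{basic}
For an admissible step $X$, we have $M=W+[X]^+$ with independent terms, and
\begin{equation}\label{means}
E(W)=\sum_{n\ge1}a_n,\qquad E(M)=2a_1+\sum_{n\ge2}a_n,\qquad E(V)=\sum_{n\ge2}a_n .
\end{equation}
If $X'$ is a second admissible step, $K>0$, and
\begin{equation}\label{crit}
\sum_{n\ge1}\frac1nE[Z_n-t]^+\le\sum_{m\ge1}\frac1mE[KZ'_m-t]^+\quad\text{for all }t\ge0,
\end{equation}
then $W\icx KW'$.
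\end{lemma}
\begin{proof}
The recursion gives $M_n=W_n+[X_n]^+$. Then \eqref{means} follows from \eqref{kac} and $M_n+V_n=W_n+W_{n+1}$. For the last claim, add mass at zero to the jump measure of $W$ or of $KW'$, so that the two total masses agree. This changes neither law. Both variables are now random sums with the same Poisson number of terms, and \eqref{crit} says that their terms are ordered by $\icx$.
\end{proof}

Our result for the FGM model is the following.

\begin{theorem}\label{fgmM}
For all admissible marginals,
\[
\begin{array}{ll}
(1-\theta)M^0\icx M^\theta\icx M^0,&\quad 0\le\theta\le1,\\[1mm]
M^0\icx M^\theta\icx(1-\theta)M^0,&\quad -1\le\theta\le0 .
\end{array}
\]
The same relations hold for $W$.
\end{theorem}

We obtain it from a comparison of two arbitrary copulas.

\begin{theorem}\label{comp}
Let $K\ge1$, and let the copulas $C,D$ satisfy, on $[0,1]^2$,
\begin{equation}\label{star}
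D(u,v)-C(u,v)\le(K-1)\big(u-D(u,v)\big)\big(v-D(u,v)\big).
\end{equation}
Then $W^C\icx KW^D$ and $M^C\icx KM^D$ for all admissible marginals.
\end{theorem}

The proof rests on averaging a geometric number of steps. Put $p=1/K$, and let $N$ be independent of the steps, with
\[
P(N=n)=p(1-p)^{n-1},\qquad n\ge1 .
\]
We first show that this average under $C$ is dominated by one step under $D$. We then show that averaging reduces the waiting time by at most the factor $K$.

\begin{lemma}\label{avg}
If \eqref{star} holds, then $Z_N^C/N\icx X^D$ for all integrable marginals.
\end{lemma}
\begin{proof}
For $K=1$ this follows from \eqref{stop}. Let $K>1$ and fix $(u,v)\in[0,1]^2$. For i.i.d.\ pairs $(U_{1,i},U_{2,i})$ with copula $C$, put
\[
\xi_i=1(U_{2,i}\le v)-1(U_{1,i}\le u),\qquad
z=z(u,v)=E\Big[\frac{\xi_1+\dots+\xi_N}{N}\Big]^+ .
\]
Then $\xi_i$ equals $1$ with probability $q=v-C(u,v)$, equals $-1$ with probability $r=u-C(u,v)$, and is zero otherwise. We claim that $z\le q_D(u,v)$.

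Let $H=\max_{0\le k\le N-1}(\xi_1+\dots+\xi_k)$. By \eqref{kac},
\[
E(H)=\sum_{k\ge1}(1-p)^k\,\frac{E[\xi_1+\dots+\xi_k]^+}{k}=(K-1)z .
\]
The walk moves up by single units, and before each step it is stopped with probability $p$. Hence $P(H\ge j)=\beta^j$, where $\beta=P(H\ge1)<1$. Conditioning on the first step gives
\[
\beta=(1-p)\big(q+(1-q-r)\beta+r\beta^2\big),
\]
which rearranges to $p\beta=(1-p)(1-\beta)(q-r\beta)$. Therefore
\[
(K-1)z=E(H)=\frac{\beta}{1-\beta}=(K-1)(q-r\beta).
\]
It follows that $r\beta=q-z$ and $\beta=(K-1)z(1-\beta)$. Multiplying the second equation by $r$ and using $r-q=u-v$, we find
\begin{equation}\label{quad}
q_C(u,v)=h(z),\qquad\text{where }h(x)=x+(K-1)x(x+u-v).
\end{equation}
Condition \eqref{star} says exactly that $q_C(u,v)\le h(q_D(u,v))$. The function $h$ is strictly increasing for $x\ge[v-u]^+$. The number $z$ lies in this range by Jensen's inequality, and $q_D(u,v)$ does so because $D(u,v)\le\min(u,v)$. This proves the claim.

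Now fix $t$, and let $\xi_i(s)$ be the variable $\xi_i$ for $(u,v)=(F_S(s+t),F_A(s))$. Thus $\xi_i(s)=1(A_i\le s)-1(S_i\le s+t)$, and $X_i-t=\int_{\mathbb R}\xi_i(s)\,ds$. The positive part of an integral is at most the integral of the positive part. Hence, by the claim and \eqref{stop},
\[
E[Z_N^C/N-t]^+\le\int_{\mathbb R}z\big(F_S(s+t),F_A(s)\big)\,ds\le E[X^D-t]^+ .
\]
\end{proof}

\begin{lemma}\label{walk}
Let $X,X'$ be admissible steps with $Z_N/N\icx X'$. Then $W\icx KW'$ and $M\icx KM'$.
\end{lemma}
\begin{proof}
Take Bernoulli trials with success probability $p$, independent of the steps. Let $\sigma_m$ be the time of the $m$th success, with $\sigma_0=0$, and let $B_n$ be the number of successes in the first $n$ trials. The block averages
\[
Y_j=\frac{Z_{\sigma_j}-Z_{\sigma_{j-1}}}{\sigma_j-\sigma_{j-1}},\qquad j\ge1,
\]
are i.i.d.\ copies of $Z_N/N$. Hence $Y_1+\dots+Y_m\icx Z'_m$.

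Given the trials and $Z_{\sigma_m}$, each of the first $\sigma_m$ steps has conditional mean $Z_{\sigma_m}/\sigma_m$, by exchangeability. So does each of $Y_1,\dots,Y_m$. The conditional Jensen inequality now yields
\begin{equation}\label{block}
\frac1mE[KZ'_m-t]^+\ge\sum_{n\ge m}\frac{P(\sigma_m=n)}{m}\,E\Big[\frac{Km}{n}Z_n-t\Big]^+ .
\end{equation}
Moreover,
\[
\frac{P(\sigma_m=n)}{m}=\frac1m\binom{n-1}{m-1}p^m(1-p)^{n-m}=\frac{P(B_n=m)}{n}.
\]
Let $t\ge0$ and sum \eqref{block} over $m\ge1$. The event $B_n=0$ contributes nothing to the middle expression below, so
\[
\sum_{m\ge1}\frac1mE[KZ'_m-t]^+\ge\sum_{n\ge1}\frac1nE\Big[\frac{KB_n}{n}Z_n-t\Big]^+\ge\sum_{n\ge1}\frac1nE[Z_n-t]^+ .
\]
The last step is Jensen's inequality, since $KB_n/n$ has mean one and is independent of $Z_n$. Lemma \ref{basic} gives $W\icx KW'$.

Finally, $P(N=1)=1/K$, so for $t\ge0$,
\[
E[X-t]^+\le KE[Z_N/N-t]^+\le KE[X'-t]^+\le E[KX'-t]^+ .
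\]
Thus $[X]^+\icx K[X']^+$. Adding independent terms gives $M\icx KM'$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{fgmM} and \ref{comp}]
Lemmas \ref{avg} and \ref{walk} together prove Theorem \ref{comp}. The FGM copula increases pointwise in $\theta$, so the case $K=1$ gives the two relations of Theorem \ref{fgmM} that have no factor.

For $\theta\le0$, condition \eqref{star} holds with equality for $(C,D,K)=(C_\theta,\Pi,1-\theta)$. For $0<\theta<1$, put $d=uv(1-u)(1-v)$. Since $u(1-v)+v(1-u)\le1$,
\[
(u-C_\theta)(v-C_\theta)=d\,\big(1-\theta v(1-u)\big)\big(1-\theta u(1-v)\big)\ge(1-\theta)d .
\]
As $C_\theta-\Pi=\theta d$, condition \eqref{star} holds for $(C,D,K)=(\Pi,C_\theta,1/(1-\theta))$. For $\theta=1$ the lower bound is trivial.
\end{proof}

\begin{remark}\rm
Equation \eqref{quad} has a direct meaning. Draw $N$ pairs from $C$, sort each coordinate separately, and select one of the resulting pairs at random. The selected pair has copula $D=v-z(u,v)$, so \eqref{star} holds with equality. This operation therefore turns $C_\theta$, for $\theta\le0$ and $K=1-\theta$, into the independence copula. It turns the independence copula into the Plackett copula with odds ratio $K$; see \eqref{cross} below.

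The construction of copulas by sorting is due to Baker \cite{baker}, who also used random sample sizes \cite{baker2}. Order statistics of dependent pairs appear in \cite{dolati}. We have not seen the geometric identity \eqref{quad} elsewhere.
\end{remark}

\subsection{Sharpness at every load and for the $E(n,\lambda)/G/1$ queue}
The following marginals isolate a single value of the copula.

\begin{lemma}\label{two}
Fix $u,v,\rho\in(0,1)$. There are two-point marginals with load $\rho$, indexed by $L>0$, with the following property. For every copula $C$, with $q=q_C(u,v)$, as $L\to\infty$,
\[
E(W^C)\to\frac{q}{1-q},\qquad E(M^C)\to\frac{q(2-q)}{1-q},\qquad E(V^C)\to\frac{q^2}{1-q}.
\]
\end{lemma}
\begin{proof}
Let $c=(1+\rho)/(1-\rho)$, and put
\[
S=cL+1-L\,1(U_1\le u),\qquad A=cL+L'\,1(U_2>v),
\]
where $L'$ is chosen so that $E(S)=\rho E(A)$. Then
\[
L'(1-v)=\frac{cL+1-Lu}{\rho}-cL\ge L ,
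\]
so $L'\ge L$. Thus $X=1$ with probability $q$, and $X\le1-L$ otherwise. It follows that $a_n=q^n$ whenever $n\le L$.

For $L\ge2/u$, the step $X$ is at most $1-(2/u)1(U_1\le u)$. This is an admissible step that does not depend on $L$, so its terms $a_n$ form a summable majorant. Dominated convergence in \eqref{means} finishes the proof.
\end{proof}

\begin{proposition}\label{sharpM}
Let $\theta\in[-1,1]$. The ratio $E(M^\theta)/E(M^0)$ takes the value $1$, and comes arbitrarily close to $1-\theta$, within each of the following classes:
\begin{itemize}
\item[(i)] admissible marginals with any prescribed load $\rho\in(0,1)$;
\item[(ii)] admissible $E(n,\lambda)/G/1$ queues with any prescribed Erlang order $n\ge1$ and unrestricted load. This includes the $M/G/1$ queues.
\end{itemize}
\end{proposition}
\begin{proof}
With constant service times and Erlang arrivals, the copula has no effect and the ratio is $1$. For (i), use Lemma \ref{two} at $(u,v)=(1-\varepsilon,\varepsilon)$, where
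\begin{equation}\label{corner}
q_{C_\theta}(1-\varepsilon,\varepsilon)=\varepsilon^2\big(1-\theta(1-\varepsilon)^2\big),
\end{equation}
and let $\varepsilon\to0$.

For (ii), let $S=1(U_1>u)$ and $A\sim Erlang(n,\lambda)$, with density $f_A$. Integrating the FGM density gives
\[
P(S=1\mid A=x)=(1-u)\big(1-\theta u(1-2F_A(x))\big).
\]
As $\lambda\to0$, this tends to $\pi_\theta=(1-u)(1-\theta u)$, and $\lambda^{-n}f_A(x)\to x^{n-1}/(n-1)!$. Both limits are uniform on $[0,2]$. Hence
\begin{equation}\label{light}
\lambda^{-n}a_1\to\frac{\pi_\theta}{(n+1)!},\qquad
\lambda^{-2n}a_2\to\frac{\pi_\theta(1-\pi_\theta)+4^n\pi_\theta^2}{(2n+1)!}.
\end{equation}
Also, for every $k\ge1$,
\begin{equation}\label{tail}
a_k\le P(A_1+\dots+A_k<k)\le\frac{(\lambda k)^{nk}}{(nk)!}\le(e\lambda)^{nk}.
\end{equation}
By \eqref{means}, the ratio tends to $\pi_\theta/\pi_0=1-\theta u$. Now let $u\to1$.
\end{proof}

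Atoms are not essential in these examples. In Lemma \ref{two}, adding $\rho\delta U_1$ to $S$ and $\delta U_2$ to $A$ gives marginals with densities, and preserves the copula and the load. The series \eqref{means} converge to their original values as $\delta\to0$, by dominated convergence. In case (ii), only $S$ needs to be perturbed.

\section{The minimum overlap time}\label{smin}
The series for $E(V)$ in \eqref{means} starts at its second term. As a result, the factor $K$ is squared.

\begin{theorem}\label{thV}
For all admissible marginals, condition \eqref{star} implies
\[
E(V^C)\le K^2E(V^D).
\]
In particular, $E(V^\theta)$ lies between $E(V^0)$ and $(1-\theta)^2E(V^0)$ for every $\theta\in[-1,1]$. Neither end of this range can be improved at any prescribed load. Neither can be improved over the class of all admissible $E(n,\lambda)/G/1$ queues, with $n$ and the load unrestricted.
\end{theorem}
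\begin{proof}
By Lemma \ref{avg}, inequality \eqref{block} applies with $X=X^C$ and $X'=X^D$. At $t=0$ it reads
\[
a_m^D\ge\sum_{n\ge m}P(\sigma_m=n)\,a_n^C .
\]
The sum $\sum_{m\ge2}P(\sigma_m=n)$ is the probability that trial $n$ is a success but not the first one. For $n\ge2$, it equals $p\big(1-(1-p)^{n-1}\big)\ge p^2$. Summing over $m\ge2$ gives $E(V^D)\ge p^2E(V^C)$. The FGM bounds follow from the choices of $(C,D,K)$ made in the proof of Theorem \ref{fgmM}.

Constant service times again give the ratio $1$. At a prescribed load, Lemma \ref{two} and \eqref{corner} give ratios that tend to $(1-\theta)^2$. In the Erlang example, \eqref{light} and \eqref{tail} give
\[
\lim_{\lambda\to0}\frac{E(V^\theta)}{E(V^0)}=\frac{\pi_\theta(1-\pi_\theta)+4^n\pi_\theta^2}{\pi_0(1-\pi_0)+4^n\pi_0^2}.
\]
This tends to $(1-\theta u)^2$ as $n\to\infty$, and we then let $u\to1$.
\end{proof}

\begin{remark}\rm
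The first assertion of Theorem \ref{thV} cannot be strengthened to the increasing convex order, even for $K=1$. Let $(S,A)$ take the values $(1,1),(2,2),(3,1)$ with probability $\varepsilon$ each, and the value $(0,L)$ otherwise. In a second model, replace the first two values by $(1,2),(2,1)$. The marginals agree, and the first joint distribution function is the larger one. Bilinear interpolation therefore gives copulas $C\ge D$ for the two models.

As $L\to\infty$, $V$ decreases to its value in the system where each pair $(0,L)$ empties the queue. In that system $V\le2G$, where $G$ counts the steps since the last emptying and $P(G\ge k)=(3\varepsilon)^k$. Also $V=0$ if the current step empties the queue. So the event $G\ge2$ contributes $O(\varepsilon^3)$ to $E[V-1]^+$. When $G=1$, we have $[V-1]^+=1$ if the previous step is $2$ and the current step is nonnegative, and $[V-1]^+=0$ otherwise. In the limit, therefore,
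\[
E[V^C-1]^+=3\varepsilon^2+O(\varepsilon^3),\qquad E[V^D-1]^+=2\varepsilon^2+O(\varepsilon^3).
\]
Thus $V^C\icx V^D$ fails for small $\varepsilon$ and large $L$.
\end{remark}

\begin{remark}\rm
The inequalities of Theorems \ref{fgmM}, \ref{comp} and \ref{thV} also hold for the steps $X=(1-\Omega)S-J$ analysed in \cite[Section 4]{dim}, whenever these steps are admissible. Here the copula is that of $(S,J)$, and $\Omega<1$ is independent of this pair and takes finitely many values.

Indeed, condition on $N$ and on the pairs $(S_i,J_i)$, $i\le N$, whose averages we denote by $\bar S,\bar J$. Then $Z_N/N$ is a convex combination of the identically distributed variables $(1-\Omega_i)\bar S-\bar J$. Hence $Z_N/N\icx(1-\Omega)\bar S-\bar J$. Lemma \ref{avg}, applied for each value of $\Omega$, gives $Z_N^C/N\icx X^D$. The remaining arguments use only this relation.
\end{remark}

\section{A more general case}\label{sgen}
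We now compare an arbitrary copula $C$ with independence. Let
\[
\Gamma_+=C\,(1-u-v+C),\qquad \Gamma_-=(u-C)(v-C),
\]
where $C=C(u,v)$. The quotient $\Gamma_+/\Gamma_-$ is the odds ratio of the four quadrants at $(u,v)$. The Plackett copula with parameter $\psi>0$ is defined by $\Gamma_+=\psi\Gamma_-$ \cite{nelsen}.

\begin{proposition}\label{odds}
Suppose that $\psi_1\Gamma_-\le\Gamma_+\le\psi_2\Gamma_-$ on $[0,1]^2$, where $0<\psi_1\le1\le\psi_2<\infty$. Then, for all admissible marginals,
\[
\frac{M^\Pi}{\psi_2}\icx M^C\icx\frac{M^\Pi}{\psi_1},\qquad
\frac{E(V^\Pi)}{\psi_2^2}\le E(V^C)\le\frac{E(V^\Pi)}{\psi_1^2},
\]
and the relations for $M$ also hold for $W$. For the Plackett copula with parameter $\psi$, the resulting factors $1/\psi$ and $1/\psi^2$ are best possible at every load.
\end{proposition}
\begin{proof}
Expanding the products gives
\begin{equation}\label{cross}
\Gamma_+-\Gamma_-=C-uv .
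\end{equation}
So the upper assumption is \eqref{star} for the triple $(\Pi,C,\psi_2)$. The lower assumption gives $uv-C\le(1/\psi_1-1)\Gamma_+$. Wherever $C\le uv$, we have $\Gamma_+\le uv(1-u)(1-v)$. Hence \eqref{star} holds for $(C,\Pi,1/\psi_1)$ at these points, and it is trivial at the others. Theorems \ref{comp} and \ref{thV} give the bounds.

For the Plackett copula, $q=q_C(1-\varepsilon,\varepsilon)\in[0,\varepsilon]$ satisfies $(\varepsilon-q)^2=\psi q(1-2\varepsilon+q)$. Thus $q/\varepsilon^2\to1/\psi$ as $\varepsilon\to0$, and Lemma \ref{two} proves sharpness.
\end{proof}

For copulas whose odds ratios approach zero, we use the constant
\[
\kappa=\kappa(C)=\sup_{0<u,v<1}\frac{q_C(u,v)}{(1-u)v}.
\]
Letting $u\to0$ shows that $\kappa\in[1,\infty]$. If $C$ has a density, then $\kappa$ is at most its supremum. The next lemma compares dependent and independent walks of different lengths. Separating the coordinates onto disjoint sets of indices is a familiar device in decoupling \cite{decoup}. Here we allow the two sets to overlap, and each shared index costs a factor $\kappa$.

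\begin{lemma}\label{shift}
For integers $1\le m\le n\le2m$ and real $t$,
\[
E[Z_n^C/n-t]^+\le\kappa^{2m-n}\,E[Z_m^\Pi/m-t]^+,
\]
provided that $\kappa<\infty$. For $n=2m$, the inequality holds with the factor $1$ for every copula.
\end{lemma}
\begin{proof}
Take $n$ i.i.d.\ pairs with copula $C$, and put
\[
Y=\frac1m\Big(\sum_{i=1}^mS_i-\sum_{i=n-m+1}^nA_i\Big).
\]
The $n$ cyclic shifts of the indices give $n$ variables with the law of $Y$, and their average is $Z_n^C/n$. By convexity, $E[Z_n^C/n-t]^+\le E[Y-t]^+$.

Exactly $2m-n$ indices occur in both sums. Hence $mY$ is distributed as a sum of $2m-n$ copies of $X^C$ and $n-m$ copies of $X^\Pi$, all independent. This settles the case $n=2m$. By \eqref{stop}, $E[X^C-s]^+\le\kappa E[X^\Pi-s]^+$ for every real $s$. We may therefore replace the copies of $X^C$ by copies of $X^\Pi$ one at a time, conditioning on the other terms. Each replacement costs a factor $\kappa$.
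\end{proof}

In the rest of this section we write $a_n=a_n^C$ and $b_n=a_n^\Pi$. At $t=0$, Lemma \ref{shift} gives
\begin{equation}\label{ab}
a_{2m}\le b_m,\qquad a_{2m-1}\le\kappa b_m,\qquad a_{2m}\le\kappa^2b_{m+1}\qquad(m\ge1),
\end{equation}
where the last two inequalities are used only for $\kappa<\infty$. Let $T=W+S$, with independent terms, be the steady-state sojourn time.

\begin{theorem}\label{univ}
For every copula $C$ and all admissible marginals,
\[
E(V^C)\le2E(W^\Pi),\qquad M^C\icx T^C\icx2T^\Pi .
\]
At every load $\rho\in(0,1)$, there is a queue with $E(V^C)=2E(W^\Pi)>0$ and $E(M^C)=E(T^C)=2E(T^\Pi)$.
\end{theorem}
\begin{proof}
We have $E(Z_n/n\mid Z_{n+1})=Z_{n+1}/(n+1)$, so $a_n$ is nonincreasing. Thus $a_{2m}+a_{2m+1}\le2b_m$ by \eqref{ab}. Summing over $m\ge1$ proves the first inequality.

Clearly $M=W+[S-A]^+\le T$. Represent $T^C$ as $\sup_{n\ge0}(S_0+Z_n^C)$. Distribute the terms of $S_0+Z_n^C$ between the two series
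\[
S_0-A_1+S_2-A_3+\cdots\qquad\text{and}\qquad S_1-A_2+S_3-A_4+\cdots .
\]
Within each series the terms have distinct indices, and so are independent. The suprema $T'$ and $T''$ of their partial sums therefore both have the law of $T^\Pi$. Since $T^C\le T'+T''$, convexity gives
\[
E[T^C-t]^+\le\tfrac12E[2T'-t]^++\tfrac12E[2T''-t]^+=E[2T^\Pi-t]^+ .
\]

For equality, let $S$ be Bernoulli with mean $\alpha=\rho/(1+\rho)$, and let $A=1-S$. The step is $1$ or $-1$, with probabilities $\alpha$ and $1-\alpha$. Under independence these probabilities become $\alpha^2$ and $(1-\alpha)^2$, and the step is zero otherwise. Hence $P(W^C\ge j)=\rho^j$ and $P(W^\Pi\ge j)=\rho^{2j}$, so that
\[
E(W^C)=\frac{\alpha}{1-2\alpha},\qquad E(W^\Pi)=\frac{\alpha^2}{1-2\alpha}.
\]
Together with $E[X^C]^+=E(S)=\alpha$, these give the stated equalities.
\end{proof}

The ratios of the waiting and overlap times themselves have no bound that is free of the copula. For $Y\in\{W,M,V\}$, let $R_Y(C)$ be the supremum of $E(Y^C)/E(Y^\Pi)$ over the admissible marginals with $E(Y^\Pi)>0$.

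\begin{theorem}\label{kappa}
If $\kappa(C)=\infty$, then $R_W(C)=R_M(C)=R_V(C)=\infty$. If $\kappa=\kappa(C)<\infty$, then
\[
\kappa\le R_W(C)\le\kappa+1,\qquad \kappa^2\le R_V(C)\le\kappa^2+\kappa,
\]
\[
\kappa\le R_M(C)\le\kappa+\frac{\kappa}{2\kappa-1}\le\kappa+1,
\]
and $W^C\icx(\kappa+1)W^\Pi$ for all admissible marginals.

For each $\kappa\in(1,\infty)$, one copula with this constant attains all three lower bounds. Another attains the upper bounds on $R_W$ and $R_V$, and has $R_M\ge\kappa+\kappa^2/(2\kappa^2-1)$. All these statements remain true if the suprema are restricted to any one load $\rho\in(0,1)$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Put $K=\kappa+1\ge2$. For $n\in\{2m-1,2m\}$ we have $n\le Km$. So for $t\ge0$, Lemma \ref{shift} gives
\[
\frac1nE[Z_n^C-t]^+\le\kappa^{2m-n}E\Big[\frac{Z_m^\Pi}{m}-\frac{t}{Km}\Big]^+
=\frac{\kappa^{2m-n}}{K}\cdot\frac1mE[KZ_m^\Pi-t]^+ .
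\]
For each $m$, the two coefficients $\kappa/K$ and $1/K$ add up to one. Hence \eqref{crit} holds, and $W^C\icx(\kappa+1)W^\Pi$.

Next, by \eqref{ab},
\[
E(V^C)=\sum_{m\ge2}(a_{2m-2}+a_{2m-1})\le(\kappa^2+\kappa)\sum_{m\ge2}b_m=(\kappa^2+\kappa)E(V^\Pi).
\]

For the maximum we have two estimates, from \eqref{ab} and from Theorem \ref{univ}:
\begin{align*}
E(M^C)&=2a_1+a_2+\sum_{m\ge2}(a_{2m-1}+a_{2m})\le(2\kappa+1)b_1+(\kappa+1)E(V^\Pi),\\
E(M^C)&=2a_1+E(V^C)\le(2\kappa+2)b_1+2E(V^\Pi).
\end{align*}
Average them, with weight $1/(2\kappa-1)$ on the second. The result is
\[
E(M^C)\le\frac{2\kappa^2}{2\kappa-1}\big(2b_1+E(V^\Pi)\big)=\Big(\kappa+\frac{\kappa}{2\kappa-1}\Big)E(M^\Pi).
\]

\emph{Lower bounds.} The functions $1/(1-q)$ and $(2-q)/(1-q)$ increase with $q$. So at any $(u,v)\in(0,1)^2$ with $q_C\ge q_\Pi$, Lemma \ref{two} gives
\[
R_W\ge q_C/q_\Pi,\qquad R_M\ge q_C/q_\Pi,\qquad R_V\ge(q_C/q_\Pi)^2 .
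\]
Taking suprema settles the case $1<\kappa\le\infty$. For $\kappa=1$, the $M/D/1$ queue gives the ratio $1$.

\emph{Examples.} Let $C$ be the Plackett copula with $\psi<1$. Proposition \ref{odds} gives $R_W=R_M=1/\psi$ and $R_V=1/\psi^2$. Its proof shows that $\kappa(C)\ge1/\psi$, while $\kappa(C)\le R_W$ by the lower bound just proved. Hence $\kappa(C)=1/\psi$, and the three lower bounds are attained.

For the other end, let $\alpha=1/\kappa$. Let $(1-U_1,U_2)$ be uniform on $[0,\alpha]^2$ with probability $\alpha$, and uniform on $[\alpha,1]^2$ otherwise. This defines a copula $C$. If $x,v\le\alpha$, then $q_C(1-x,v)=xv/\alpha$. Otherwise $q_C(1-x,v)\le\min(x,v)\le xv/\alpha$. Thus $\kappa(C)=\kappa$.

At $(u,v)=(1-\alpha,\alpha)$ we have $q_C=\alpha$ and $q_\Pi=\alpha^2$. The limiting ratios in Lemma \ref{two}, for $W$, $V$ and $M$ respectively, are
\[
\frac{1+\alpha}{\alpha}=\kappa+1,\qquad\frac{1+\alpha}{\alpha^2}=\kappa^2+\kappa,\qquad
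\frac{(2-\alpha)(1+\alpha)}{\alpha(2-\alpha^2)}=\kappa+\frac{\kappa^2}{2\kappa^2-1}.
\]
All the marginals used in this proof are available at every load.
\end{proof}

\begin{remark}\rm
For $\theta\le0$ we have $\kappa(C_\theta)=1-\theta$. By Theorems \ref{fgmM} and \ref{thV}, the FGM copula therefore has the smallest worst case among all copulas with the same constant. At $\theta=-1$, for example, $R_W=2$ and $R_V=4$, whereas another copula with $\kappa=2$ reaches $3$ and $6$.

We have not determined the largest value of $R_M$ for a given $\kappa>1$. The two bounds on it in Theorem \ref{kappa} are both $\kappa+\frac12+O(1/\kappa)$.
\end{remark}

\section{Numerical results}\label{snum}
As an illustration, we take the $M/M/1$ queue under the FGM copula, with service rate $1$ and arrival rate $\rho$. Let $\tau$ be the unique positive zero of
\[
Q(s)=(2\rho-s)(1-\rho+s)(2+s)-\theta\rho s .
\]
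By \cite[eq.\ (9)]{dim}, the transform $E(e^{-sW})$ is a constant multiple of $(\tau-s)(1+s)(2+s)/Q(s)$. Differentiating at zero, and evaluating \eqref{stop} at $t=0$, we obtain
\[
E(W)=\frac{\rho-\theta/4}{1-\rho}+\frac1\tau-\frac1{2\rho},\qquad
E[X]^+=\frac{\rho}{1+\rho}\Big(1-\frac{3\theta}{2(1+2\rho)(2+\rho)}\Big).
\]
The sum of these two quantities is $E(M)$, and their difference is $E(V)$. Table \ref{tab} lists the resulting ratios.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{$E(M^\theta)/E(M^0)$}&\multicolumn{2}{c}{$E(V^\theta)/E(V^0)$}\\
$\rho$&$\theta=-1$&$\theta=1$&$\theta=-1$&$\theta=1$\\\hline
$0.1$&$1.632$&$0.391$&$1.962$&$0.269$\\
$0.5$&$1.375$&$0.643$&$1.450$&$0.587$\\
$0.9$&$1.267$&$0.736$&$1.276$&$0.727$\\\hline
sharp bounds, all marginals&$[1,2]$&$[0,1]$&$[1,4]$&$[0,1]$
\end{tabular}
\caption{Mean overlap times in the $M/M/1$ queue, relative to independence.}
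\label{tab}
\end{table}

In the table, the effect of dependence weakens as the load grows. Proposition \ref{sharpM} and Theorem \ref{thV} show that this is a feature of the chosen marginals, since the sharp bounds are the same at every load.

Both means in the table fall as $\theta$ grows. The discussion in \cite[Section 5]{dim} reports the opposite direction. With the copula as defined there and here, the case $K=1$ of Theorems \ref{comp} and \ref{thV} shows that both means are nonincreasing in $\theta$ for all admissible marginals. This agrees with the waiting time orderings of \cite{muller,badila}.

\begin{thebibliography}{99}
\bibitem{albteu} H. Albrecher and J. L. Teugels. Exponential behavior in the presence of dependence in risk theory. \emph{Journal of Applied Probability}, 43(1):257--273, 2006.
\bibitem{asmussen} S. Asmussen. \emph{Applied Probability and Queues}, 2nd edition. Springer, 2003.
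\bibitem{badila} E. S. Badila, O. J. Boxma, and J. A. C. Resing. Queues and risk processes with dependencies. \emph{Stochastic Models}, 30(3):390--419, 2014.
\bibitem{baker} R. Baker. An order-statistics-based method for constructing multivariate distributions with fixed marginals. \emph{Journal of Multivariate Analysis}, 99:2312--2327, 2008.
\bibitem{baker2} R. Baker. Copulas from order statistics. arXiv:1412.0948, 2014.
\bibitem{boxpen} O. Boxma and J. Pender. Overlap times in the G/G/1 queue via Laplace transforms. \emph{Queueing Systems}, 109(1):10, 2025.
\bibitem{decoup} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{dim} I. Dimitriou. On the overlap times in queues with dependence under a Farlie-Gumbel-Morgenstern copula. arXiv:2509.14100, 2025.
\bibitem{dolati} A. Dolati and M. \'Ubeda-Flores. Constructing copulas by means of pairs of order statistics. \emph{Kybernetika}, 45(6):992--1002, 2009.
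\bibitem{mad} W. van Eekelen, D. den Hertog, and J. S. H. van Leeuwaarden. MAD dispersion measure makes extremal queue analysis simple. arXiv:1907.13019, 2019.
\bibitem{kac} M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Mathematical Journal}, 21:501--509, 1954.
\bibitem{muller} A. M\"uller. On the waiting times in queues with dependency between interarrival and service times. \emph{Operations Research Letters}, 26(1):43--47, 2000.
\bibitem{nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}, 2nd edition. Springer, 2006.
\bibitem{palomo} S. Palomo and J. Pender. The maximum overlap time in the M/M/1 queue. \emph{Statistics \& Probability Letters}, 219:110322, 2025.
\bibitem{shaked} M. Shaked and J. G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{spitzer} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82:323--339, 1956.
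\end{thebibliography}
\end{document}
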